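# Coherent Counterfactuals of Representations: Sharp Limits on What an Intervention Preserves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal criteria for representation learning ask what an image would have been had one of its features been switched. Functional interventions fix the distribution of this counterfactual image, but not its relation to the observed one. We ask which relations are possible when the counterfactuals of all representations jointly obey the composition axiom, and we show that the counterfactual must forget the image. Given the latent design, switching on a feature of probability $\pi$ retains at most $\frac{1+\pi}{1-\pi}\log\frac1\pi-2$ nats about the image, in any dimension. The constant is optimal, and for a balanced feature it is below $0.115$ bits. We also derive sharp closed-form bounds on the probabilities of necessity and sufficiency of a representation. They lie strictly inside the covariate-adjusted Tian–Pearl bounds when all feature–label combinations occur. Sharpness rests on an extension theorem: every random ranking of finitely many cells with Luce choice probabilities extends to all measurable features.

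## 1 Introduction

A representation maps a high-dimensional object $X$, such as an image, to a few features $Z=f(X)$. Wang and Jordan (2021) propose to judge a feature by what would happen to the label $Y$ if the feature were switched. Take a photograph of a dog on a lawn. Removing the dog's face should turn off the label "dog," and removing the grass should not. They measure efficiency by the probability of necessity (PN) and non-spuriousness by the probability of sufficiency (PS). They then learn representations by maximizing a lower bound on the probability of necessity and sufficiency (PNS).

To switch a feature, they use a *functional intervention*. It holds a latent design $C$ fixed and gives the new image the law $P(X\mid C,f(X)=z)$. This specifies how images without grass are distributed. It does not specify which of them *this* photograph becomes, and PN, PS and PNS all depend on that choice. For one feature in isolation the choice is unconstrained, and the classical bounds cannot be improved.

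Representation learning, however, compares many features of the same image, so their counterfactuals must exist side by side. In this paper we ask what follows if they obey *composition*: forcing a feature to the value it would have taken anyway changes nothing. This axiom holds among the variables of every structural causal model (Galles and Pearl, 1998). We call a family of counterfactual images *coherent* if it obeys composition and has the functional-intervention laws.

Our first result concerns the image. Coherent families exist, but in each of them the edited image is nearly independent of the original, given the design. If half of the images have grass, removing the grass preserves less than $0.115$ bits about the photograph, however many pixels it has. We find the exact worst case for every feature probability and every convex divergence.

Our second result concerns the label. We compute the exact range of PN, PS and PNS over coherent families. The lower bound of Wang and Jordan remains valid, but it is attained only by features that are perfectly necessary or perfectly sufficient within each design. It can also rank two features in the opposite order from their PNS in *every* coherent family.

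The inequalities behind both results start from one short lemma. The harder part is to show that the infinitely many other features of an image impose no further constraint. We prove this with an extension theorem, which reduces counterfactual queries about finitely many discrete features to finite linear programs.

Composition across representations is our added requirement; Wang and Jordan do not impose it. A reader who accepts it obtains much tighter identification. A reader who wants edits to leave the rest of the image alone obtains an impossibility theorem with optimal constants.

**Related work.** The results draw on four lines of work.

*Bounds on probabilities of causation.* Tian and Pearl (2000) give sharp bounds for a binary cause. Later work uses covariates (Kuroki and Cai, 2011; Mueller et al., 2022) and treats multi-valued causes (Shu and Li, 2026; Shu et al., 2026). These bounds concern a fixed treatment variable. Our improvement uses no additional data and comes from interventions on *other* functions of the same object. Monotonicity is a common route to identifying the PNS of a representation (Yang et al., 2023), and Corollary 8 determines when it is compatible with coherence.

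*Interventions on features.* Functional interventions are due to Puli et al. (2020), and Xia and Bareinboim (2025) use a similar rule for lossy abstractions. Monteiro et al. (2023) evaluate image editors by the Galles–Pearl axioms, for a fixed list of attributes. Oberst and Sontag (2019) introduce counterfactual stability, which implies composition when applied to conditional distributions.

*Probabilities of conditionals.* A coherent family is a random selection function in the sense of Stalnaker (1968), under which conditionals have conditional probabilities. The basic example is due to van Fraassen (1976); see also McGee (1989). The tension between conditioning and moving to a most similar world goes back to Lewis (1976) and is developed by Bacon (2015). Theorem 3 is a quantitative statement of this tension that involves no nested conditionals.

*Random utility.* On a finite space, a coherent family is a random ranking with the choice probabilities of Luce (1959). With equal weights it is a min-wise independent permutation (Broder et al., 2000). We borrow two facts. Choice probabilities determine exactly the law of each item's set of predecessors (Block and Marschak, 1960; Falmagne, 1978). Initial segments of rankings can be exchanged without affecting those laws (Fishburn, 1998; Turansick, 2022). Our extremal distribution, the best of a geometric number of draws, also appears in private selection (Liu and Talwar, 2019). To our knowledge, Theorems 3, 6 and 7 are new.

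**This paper.** Section 2 defines coherence and bounds what a counterfactual image retains. Section 3 gives the extension theorem, the sharp bounds on efficiency and non-spuriousness, and worked examples. Section 4 discusses the consequences. Longer proofs are in the supplementary materials.

## 2 Counterfactual Images: Coherence and Forgetting

### 2.1 Defining Coherence

The image $X$ and the design $C$ take values in standard Borel spaces, and $\mathcal X$ denotes the space of images. We work within one design and write $P$ for the law of $X$ given $C$. We write $\Pr$ for probabilities involving counterfactuals.

Setting a feature to a value restricts the image to an event $A=\{x:f(x)=z\}$. Setting several features restricts it to an intersection of such events. We write $X(A)$ for the resulting image.

**Definition 1 (Coherent model).** *A coherent model is a family of random images $X(A)$ on one probability space, indexed by the events with $P(A)>0$, such that*

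1. *(functional intervention) $X(A)$ has law $P(\cdot\mid A)$;*
2. *(composition) if $A\subseteq A'$, then $X(A)=X(A')$ almost surely on $\{X(A')\in A\}$.*

*The observed image is $X=X(\mathcal X)$.*

A model for the whole population assigns a coherent model to each design, with finite-dimensional laws measurable in the design.

The first condition is Definition 5 of Wang and Jordan (2021), read within a design. The second is the usual composition axiom for the indicator features of $A$ and $A'$. If $X(A')$ lies in $A$, then forcing $A$ as well leaves it unchanged. Since $X(A)$ lies in $A'$, forcing $A'$ as well leaves that image unchanged too. Both therefore equal the result of the joint intervention.

**Coherent models exist.** Draw $\xi_1,\xi_2,\ldots$ independently from $P$, and let $X(A)$ be the first draw that lies in $A$. This is van Fraassen's construction. It discards the observed image whenever an edit is needed, so we ask how much better any other model can do.

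### 2.2 Measuring What a Counterfactual Retains

The main tool is an intervention on a second feature, namely "the image is not in $B$."

**Lemma 2 (A floor on transitions).** *Let $0<P(A)<1$, $B\subseteq A^c$ and $D\subseteq A$. In every coherent model,*
$$\Pr(X\in B,\ X(A)\in D)\ \ge\ \frac{P(B)P(D)}{1-P(B)},\tag{1}$$
*with equality when $B=A^c$.*

*Proof.* We have $\Pr(X(B^c)\in D)=P(D)/(1-P(B))$. On $\{X\notin B\}$, composition gives $X(B^c)=X$, so $\Pr(X\notin B,\,X(B^c)\in D)=P(D)$. Subtracting shows that the event $\{X\in B,\ X(B^c)\in D\}$ has the probability on the right of (1). On this event $X(A)=X(B^c)$, because $D\subseteq A\subseteq B^c$. When $B=A^c$, it is exactly the event on the left of (1). ∎

Taken over all $B$ and $D$, these floors leave little room for dependence.

**Theorem 3 (Coherence ⇒ Forgetting).** *Let $\pi=P(A)\in(0,1)$, $\mu=P(\cdot\mid A^c)$ and $\nu=P(\cdot\mid A)$. In a coherent model, let $\Gamma$ be the law of $(X,X(A))$ given $X\notin A$. Then $\Gamma$ has marginals $\mu$ and $\nu$, and it has a density $\rho$ with respect to $\mu\otimes\nu$ that satisfies*
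$$\pi\le\rho\le1/\pi.\tag{2}$$
*For every continuous convex $\psi:[0,\infty)\to\mathbb R$,*
$$\int\psi(\rho)\,\mathrm d(\mu\otimes\nu)\ \le\ \int_0^1\psi\!\left(\frac{\pi}{(1-(1-\pi)t)^2}\right)\mathrm dt.\tag{3}$$
*In particular,*
$$I(X;X(A)\mid X\notin A)\le\kappa(\pi)\triangleq\frac{1+\pi}{1-\pi}\log\frac1\pi-2,\qquad \mathrm{TV}(\Gamma,\mu\otimes\nu)\le\frac{1-\sqrt\pi}{1+\sqrt\pi}.\tag{4}$$
*If $P$ has no atoms, these bounds are optimal: for every $\psi$, the supremum of the left side of (3) over coherent models equals the right side, and neither constant in (2) can be improved.*

(The bounds are proved in Appendix A and their optimality in Appendix D.)

Theorem 3 depends on the data only through $\pi$. For a balanced feature, $\kappa(1/2)=3\log2-2\approx0.0794$ nats. In the running example, suppose that a thousand different dogs appear equally often within a design, independently of the grass. By (2), removing the grass keeps the same dog with probability at most $0.002$.

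The extremal models modify van Fraassen's construction. A geometric number of draws precede the first draw in $A$. That draw encodes a ranking, and the observed image is the earlier draw which the ranking favors most.

### 2.3 Forgetting with Simple Representations

Definition 1 admits arbitrary features, and one may suspect that unnatural ones are responsible for Theorem 3. In fact, two small classes of features already force forgetting.

**Proposition 4 (Simple features suffice).** *Let $\mathcal X\subseteq\mathbb R^m$ and $\pi=P(A)\in(0,1)$.*

1. *Suppose the pixels are independent under $P$, the event $A$ depends only on pixel $1$, and $1\le r\le m-1$. If the conditions of Definition 1 hold for events that depend on at most $r+1$ pixels, then*
$$\frac1{m-1}\sum_{j=2}^m I(X_j;X(A)\mid X\notin A)\le\frac{\kappa(\pi)}r.$$
2. *Suppose $A$ is closed. If the conditions of Definition 1 hold for $\mathcal X$, for $A$, and for finite intersections of events $\{\|x-w\|\ge s\}$, then (2)–(4) hold.*

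(The proof is in Appendix B.)

The first part covers the setting of Wang and Jordan, where pixels are independent given the design and features depend on few pixels. In the second part, $\|x-w\|^2$ is affine in $x$ whenever the data lie on a sphere. For binary images or normalized embeddings, joint interventions on linear threshold features therefore force the full conclusion.

## 3 Counterfactual Labels: Efficiency and Non-spuriousness

### 3.1 From Counterfactual Images to Random Rankings

A query about finitely many discrete features involves only the cells that these features cut out. We now describe exactly how a coherent model can behave on such cells.

**Definition 5 (Luce ranking).** *A Luce ranking with weights $p_1,\ldots,p_N>0$ is a random ordering of $\{1,\ldots,N\}$ such that, for every nonempty $M$ and $j\in M$, the first element of $M$ is $j$ with probability $p_j/\sum_{l\in M}p_l$.*

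Sorting independent exponential clocks with rates $p_j$ gives one example, the Plackett–Luce ranking. For $N\ge4$ there are others.

**Theorem 6 (Extension from cells to all features).** *Let $E_1,\ldots,E_N$ be disjoint events with $p_j=P(E_j)>0$. Every coherent model induces a Luce ranking $\sigma$ with these weights: almost surely, for each nonempty $M$, the image $X(\bigcup_{j\in M}E_j)$ lies in the cell of $M$ that $\sigma$ ranks first. Conversely, every Luce ranking with these weights is induced by some coherent model.*

(The proof is in Appendix C.)

The laws of Luce rankings form a polytope. The sharp bounds on any event concerning the cells are thus the values of a finite linear program, whatever the images inside the cells look like.

The converse needs care, because a general event takes only part of each cell. We must produce further images from cells that have already appeared. Their numbers would ordinarily reveal the order of those cells, and $\sigma$ may use that order to choose the next one. The construction hides the order: a cell that appears late receives a backlog of images at once.

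### 3.2 Measuring Efficiency and Non-spuriousness

Let the feature $Z=f(X)$ and the label $Y=g(X)$ be binary, with $0<P(Z=1)<1$ in almost every design. General discrete representations and labels are covered by taking the indicators of $\{Z=z\}$ and $\{Y=y\}$. Write $Y(z)=g(X(\{f=z\}))$. Over the whole population,
$$\mathrm{PN}=\Pr(Y(0)=0\mid Z=1,Y=1),\qquad \mathrm{PS}=\Pr(Y(1)=1\mid Z=0,Y=0),$$
$$\mathrm{PNS}=\Pr(Y(1)=1,\ Y(0)=0).$$
We assume that both conditioning events have positive probability.

Within a design, let $a,b,c,d$ be the probabilities that $(Z,Y)$ equals $(1,1)$, $(1,0)$, $(0,1)$, $(0,0)$. They are identified from data when the design is observed or pinpointed. With $\mathbb E$ averaging over designs, the lower bound of Wang and Jordan is
$$\mathrm{PNS}\ \ge\ \Delta\triangleq\mathbb E\left[\frac a{a+b}-\frac c{c+d}\right].$$

**Theorem 7 (Sharp bounds on PN, PS and PNS).** *Define*
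$$\ell=\max\left\{\frac{ad}{1-a},\ \frac{ad-bc}{c+d}+\frac{bc}{1-b}\right\},\qquad u=\min\left\{a-\frac{ac}{1-a},\ \frac{(a+b)d}{c+d}-\frac{bd}{1-b}\right\}.$$
*Define $\ell'$ and $u'$ by the same formulas with $(a,b,c,d)$ replaced by $(d,c,b,a)$. Over all coherent models, the pair $(\mathrm{PN},\mathrm{PS})$ ranges over exactly*
$$\left[\frac{\mathbb E\ell}{\mathbb Ea},\frac{\mathbb Eu}{\mathbb Ea}\right]\times\left[\frac{\mathbb E\ell'}{\mathbb Ed},\frac{\mathbb Eu'}{\mathbb Ed}\right],$$
*and PNS ranges over exactly $\big[\mathbb E(\ell+\ell'),\ \mathbb E(u+u')\big]$.*

(The proof is in Appendix E.)

Replacing each fraction with denominator $1-a$ or $1-b$ by zero recovers the Tian–Pearl bounds within a design. Both endpoints thus improve strictly when $abcd>0$ with positive probability. In particular,
$$\mathrm{PNS}\ \ge\ \Delta+\mathbb E\left[\frac{bc}{1-b}+\frac{bc}{1-c}\right].$$

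**Extension: Conditional efficiency and non-spuriousness.** Conditional PNS switches one dimension $Z_j$ while holding the others in the event $E=\{Z_{-j}=z_{-j}\}$. Suppose both resulting events have positive probability in almost every design. The PNS interval of Theorem 7 is then again sharp, with $a,b,c,d$ computed under $P(\cdot\mid E)$.

**Extension: Noisy labels.** Suppose instead that the label of $X(A)$ is $g(X(A),U)$, where $U$ is independent of the design and of all the images. Let $\eta(x)=\Pr(g(x,U)=1)$.

**Corollary 8 (When the bound $\Delta$ is attained).** *Let $X'$ and $X''$ be conditionally independent images from the same random design. In every coherent model,*
$$\mathrm{PNS}-\Delta\ \ge\ 2\,\mathbb E\big[f(X')\,(1-f(X''))\,(\eta(X'')-\eta(X'))_+\big].\tag{5}$$
*Some coherent model and some label mechanism with the given $\eta$ achieve $\mathrm{PNS}=\Delta$ if and only if the right side is zero.*

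Thus monotonicity requires the feature to sort the images perfectly. Within a design, almost every image with the feature must be at least as likely to carry the label as almost every image without it. For deterministic labels, this says that $bc=0$.

Returning to deterministic labels, the bounds on efficiency close up for rare feature values.

**Corollary 9 (Rare feature values are equally efficient).** *Within a design with $a>0$, every coherent model satisfies*
$$\big|\Pr(Y(0)=0\mid Z=1,Y=1)-P(Y=0)\big|\le P(Z=1).$$

(Both corollaries are proved in Appendix F.)

If each value of a representation has probability at most $\varepsilon$ within a design, its efficiency there is within $\varepsilon$ of a base rate of the label. Under coherence, PN cannot distinguish fine-grained representations from one another.

### 3.3 Worked Examples

We evaluate four features for a balanced deterministic label, in a single design.

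| Feature | $(a,b,c,d)$ | $\Delta$ | Tian–Pearl | Theorem 7 |
|---|---|---|---|---|
| Irrelevant | $(\frac14,\frac14,\frac14,\frac14)$ | $0$ | $[0,\ 0.5]$ | $[0.167,\ 0.333]$ |
| Moderate | $(\frac38,\frac18,\frac18,\frac38)$ | $0.5$ | $[0.5,\ 0.75]$ | $[0.536,\ 0.6]$ |
| Strong | $(0.4,0.1,0.1,0.4)$ | $0.6$ | $[0.6,\ 0.8]$ | $[0.622,\ 0.667]$ |
| Rare, sufficient | $(0.05,0,0.45,0.5)$ | $0.526$ | $0.526$ | $0.526$ |

#### 3.3.1 Does an irrelevant feature have zero PNS?

It does not. A balanced feature that is independent of the label has PNS between $1/6$ and $1/3$ in every coherent model. Switching the feature disturbs the rest of the image, and the label sometimes follows. The contrast $\Delta$ is zero because label changes in the two directions cancel.

#### 3.3.2 Does maximizing $\Delta$ maximize PNS?

It need not. The bound $\Delta$ prefers the rare feature to the moderate one. Yet in every coherent model the moderate feature has PNS at least $15/28$, while the rare feature has PNS exactly $10/19<15/28$. The Tian–Pearl intervals leave this comparison open.

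## 4 Discussion

One may ask three things of an intervention on a feature: that it have the functional-intervention law, that it obey composition, and that it leave unrelated pixels alone. Theorem 3 shows that the first two exclude the third. In particular, when two independent pixels are nonconstant, no coherent model reproduces the usual pixel-level counterfactuals, in which setting one pixel leaves the others unchanged.

For finitely many independent pixels with finitely many values, any two of the requirements are compatible. Van Fraassen's construction gives up the third. Redrawing only the pixels on which a feature depends, when an edit is needed, gives up composition. Moving to the nearest admissible image in Hamming distance, with a fixed rule for ties, gives up the law.

For representation learning, this choice matters. Under coherence, whatever an edit should preserve must be included in the design $C$. The examples also suggest treating $\Delta$ as a target in its own right, since it vanishes on irrelevant features and PNS need not.

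Two questions remain. We have not determined the sharp interval for noisy labels, and we have not characterized the classes of representations that are small enough to escape forgetting.

# Supplementary Materials

## A Proof of Theorem 3: The bounds

Put
$$\Phi(t)=\frac{\pi t}{1-(1-\pi)t},\qquad \varphi(t)=\Phi'(t)=\frac{\pi}{(1-(1-\pi)t)^2}.$$
On $[0,1]$, the function $\varphi$ increases from $\pi$ to $1/\pi$ and has integral one. Dividing (1) by $1-\pi$ gives
$$\Gamma(B\times D)\ge\Phi(\mu(B))\,\nu(D).$$
The first marginal of $\Gamma$ is $\mu$. The equality case of Lemma 2 shows that the second is $\nu$.

Disintegrate $\Gamma(\mathrm dx,\mathrm dx')=\Gamma_{x'}(\mathrm dx)\,\nu(\mathrm dx')$. For $x'$ outside one $\nu$-null set, $\Gamma_{x'}(B)\ge\Phi(\mu(B))$ holds for all $B$ in a countable generating algebra of $A^c$. The inequality survives monotone limits, so it holds for all events $B\subseteq A^c$. Applying it also to $A^c\setminus B$ gives
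$$\int_0^{\mu(B)}\varphi\ \le\ \Gamma_{x'}(B)\ \le\ \int_{1-\mu(B)}^1\varphi.\tag{6}$$
Hence $\pi\mu\le\Gamma_{x'}\le\mu/\pi$. Integrating over $x'$ proves that $\rho$ exists and satisfies (2).

Fix $k\in\mathbb R$ and let $B_{x'}=\{x:\rho(x,x')>k\}$. By (6),
$$\int(\rho-k)_+\,\mathrm d(\mu\otimes\nu)=\int\big[\Gamma_{x'}(B_{x'})-k\,\mu(B_{x'})\big]\,\nu(\mathrm dx')\le\int_0^1(\varphi-k)_+.$$
Both $\rho$ and $\varphi$ have mean one. On $[\pi,1/\pi]$, a continuous convex function is a uniform limit of affine functions plus nonnegative combinations of the functions $(\cdot-k)_+$. This proves (3).

For $\psi(s)=s\log s$, the substitution $v=1-(1-\pi)t$ gives
$$\int_0^1\varphi\log\varphi=\frac{\pi}{1-\pi}\int_\pi^1\frac{\log\pi-2\log v}{v^2}\,\mathrm dv=\log\pi-2-\frac{2\log\pi}{1-\pi}=\kappa(\pi).$$
For $\psi(s)=(s-1)_+$, note that $\varphi=1$ at $t_*=1/(1+\sqrt\pi)$. The integral is then $t_*-\Phi(t_*)=(1-\sqrt\pi)/(1+\sqrt\pi)$. ∎

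## B Proof of Proposition 4

The proof of Lemma 2 uses only the interventions $\mathcal X$, $A$ and $B^c$. The event $D$ is arbitrary.

For the first part, fix a set $J\subseteq\{2,\ldots,m\}$ of size $r$. Lemma 2 applies to every $B=A^c\cap\{x_J\in B'\}$. Appendix A, with $X_J$ in place of $X$, gives $I(X_J;X(A)\mid X\notin A)\le\kappa(\pi)$. The pixels in $J$ are independent given $X\notin A$, so this information is at least $\sum_{j\in J}I(X_j;X(A)\mid X\notin A)$. Averaging over $J$ proves the claim.

For the second part, (1) holds when $B\subseteq A^c$ is a finite union of open balls of $\mathcal X$. Increasing limits extend it to all open subsets of the open set $A^c$. Outer regularity extends it to all Borel subsets, since the left side of (1) is a measure in $B$ that is bounded by $P$. Appendix A now applies unchanged. ∎

## C Proof of Theorem 6

**From a model to a ranking.** Let $\sigma_1$ be the cell containing $X(\bigcup_jE_j)$. Let $\sigma_2$ be the cell containing $X(\bigcup_{j\ne\sigma_1}E_j)$, and so on. If $\sigma_k$ is the first element of $M$, then $M\subseteq\{\sigma_k,\ldots,\sigma_N\}$. Composition then places $X(\bigcup_{j\in M}E_j)$ in $E_{\sigma_k}$. The functional-intervention laws make $\sigma$ a Luce ranking.

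**A criterion for Luce rankings.** For a random ordering, let $S_j$ be the set of predecessors of $j$, and put $q(j,S)=\Pr(S_j=S)$. For $j\in M$,
$$\Pr(j\text{ is first in }M)=\sum_{S\subseteq M^c}q(j,S).$$
By Möbius inversion, the choice probabilities and $q$ determine each other. An ordering is therefore a Luce ranking if and only if it has the same $q$ as independent exponential clocks, namely
$$q(j,S)=p_j\int_0^\infty G_S(t)\,\mathrm dt\quad(j\notin S),\qquad G_S(t)\triangleq\prod_{l\in S}(1-e^{-p_lt})\prod_{l\notin S}e^{-p_lt}.\tag{7}$$

Now let $\sigma$ be any Luce ranking. We extend it in three steps.

**Step 1: Attach clocks to the ranking.** For a proper subset $S$ of the cells, let $F_S$ be the distribution function on $(0,\infty)$ with density proportional to $G_S$. Draw one uniform variable $V$, independent of $\sigma$, and set
$$T_j=F_{S_j}^{-1}(V).$$
For $j\notin S$, the ratio $G_{S\cup\{j\}}(t)/G_S(t)=e^{p_jt}-1$ is strictly increasing. So $F_{S\cup\{j\}}<F_S$ on $(0,\infty)$ whenever both are defined. Hence the clocks increase strictly along $\sigma$. By (7),
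$$\Pr(T_j\in\mathrm dt,\ S_j=S)=p_jG_S(t)\,\mathrm dt.\tag{8}$$

Call cell $l$ *active* at time $t$ if $T_l\le t$. The indicator that the active set equals $S$ is
$$\mathbb I\{S=\emptyset\}+\sum_{j\in S}\mathbb I\{S_j=S\setminus\{j\},\,T_j\le t\}-\sum_{j\notin S}\mathbb I\{S_j=S,\,T_j\le t\}.$$
Its expectation is determined by (8), which independent exponential clocks also satisfy. Therefore, for every $S$,
$$\Pr(\text{the active set at time }t\text{ is }S)=G_S(t).\tag{9}$$

If the cells leave mass $p_0>0$ uncovered, add their complement as a new cell with an independent exponential clock of rate $p_0$. Equation (9), and equation (8) for the old cells, persist by independence. Equation (8) for the new cell follows from the old (9). The order of the old cells is unchanged. We may thus assume $\sum_jp_j=1$, so that
$$G_S(t)=e^{-t}\prod_{l\in S}(e^{p_lt}-1).\tag{10}$$

**Step 2: Release candidate images.** For each cell, draw $\xi_{j,1},\xi_{j,2},\ldots$ from $P(\cdot\mid E_j)$ and a uniform variable $V_j$. All these draws are independent of each other and of the clocks.

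Let $H_k(\lambda)$ be the probability that a Poisson variable of mean $\lambda$ is at least $k$, given that it is at least $1$. For $k\ge2$, the function $H_k$ increases continuously and strictly from $0$ to $1$, and $H_{k+1}<H_k$. Put
$$R_{j,1}=0,\qquad R_{j,k}=H_k^{-1}(V_j)/p_j\quad(k\ge2).$$
These times increase with $k$. For $t>0$, the count $K_j(t)=\#\{k:R_{j,k}\le t\}$ is Poisson with mean $p_jt$, conditioned to be positive.

Release the candidate $\xi_{j,k}$ at time $\max(T_j,R_{j,k})$, breaking ties by $(j,k)$. Only finitely many candidates are released by any finite time. Let $X(A)$ be the first released candidate that lies in $A$.

Composition holds because all events use the same list. The first candidate of cell $j$ is released at $T_j$, so the induced ranking is $\sigma$.

**Step 3: Check the law of $X(A)$.** Fix $A$ with $P(A)>0$ and let $\theta_j=P(A\mid E_j)$. Let $L_j$ be the first index with $\xi_{j,L_j}\in A$, and put $W_j=R_{j,L_j}$. If $\theta_j=0$, put $W_j=\infty$. The $W_j$ are independent of each other and of the clocks. For $t>0$,
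$$s_j(t)\triangleq\Pr(W_j>t)=\mathbb E\,(1-\theta_j)^{K_j(t)}=\frac{e^{p_j(1-\theta_j)t}-1}{e^{p_jt}-1}.\tag{11}$$

Cell $j$ first releases a candidate in $A$ at time $\max(T_j,W_j)$. It does so at time $t$, strictly before all other cells, exactly when two conditions hold. First, either $T_j=t\ge W_j$ or $W_j=t>T_j$. Second, every other active cell $l$ has $W_l>t$. By (8) and (9), the density of this event is
$$\sum_{S\not\ni j}\Big[p_jG_S(t)\,(1-s_j(t))-G_{S\cup\{j\}}(t)\,s_j'(t)\Big]\prod_{l\in S}s_l(t).$$
By (10), this equals
$$e^{-t}\Big[p_j(1-s_j)-(e^{p_jt}-1)s_j'\Big]\prod_{l\ne j}\Big(1+(e^{p_lt}-1)s_l\Big).$$
By (11), the $l$th factor of the product is $e^{p_l(1-\theta_l)t}$. Differentiating $(e^{p_jt}-1)s_j=e^{p_j(1-\theta_j)t}-1$ shows that the bracket is $p_j\theta_je^{p_j(1-\theta_j)t}$. Since $\sum_lp_l\theta_l=P(A)$, the density is
$$p_j\theta_j\,e^{-P(A)t}.$$

So cell $j$ supplies $X(A)$ with probability $p_j\theta_j/P(A)$. These probabilities sum to one, and $X(A)$ is almost surely defined. When $\theta_j>0$, the candidate $\xi_{j,L_j}$ has law $P(\cdot\mid A\cap E_j)$ and is independent of all the indices $L_l$ and all the times. Hence $X(A)$ has law $P(\cdot\mid A)$. ∎

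The construction uses only draws from conditional laws and inverse distribution functions. It is therefore measurable in the design whenever the law of $\sigma$ is.

## D Proof of Theorem 3: Optimality

Let $P$ be atomless. Split $A^c$ into $n$ cells of mass $w=(1-\pi)/n$, which we call outer cells. Split $A$ into $n!$ cells $D_\tau$ of equal mass, indexed by the orderings $\tau$ of the outer cells.

Draw a Plackett–Luce ranking of all the cells. Let $D_{\tau^*}$ be the first cell of $A$, and let $S$ be the set of outer cells that precede it. Modify the ranking by sorting $S$ according to $\tau^*$.

We check that $q$ is unchanged. Cells from $D_{\tau^*}$ onward keep their predecessor sets. The remaining values of $q$ depend only on the joint law of $S$ and its ordering. Given $S$, the original ordering is uniform because the outer cells have equal weights. The new ordering is also uniform, because $\tau^*$ is uniform and independent of $S$. By (7), the modified ranking is a Luce ranking, and Theorem 6 extends it to a coherent model.

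Let $B_{\tau,i}$ be the union of the $i$ outer cells that $\tau$ ranks last. In this model, $X\in B_{\tau,i}$ and $X(A)\in D_\tau$ hold exactly when $\tau^*=\tau$ and $S$ is a nonempty set of those $i$ cells. In the original ranking, this says that $D_\tau$ is first among the cells outside $B_{\tau,i}$ but is not first overall. The probability is $P(D_\tau)/(1-iw)-P(D_\tau)$. Dividing by $1-\pi$ gives
$$\Gamma(B_{\tau,i}\times D_\tau)=\Phi(i/n)\,\nu(D_\tau).$$

Thus $\rho$ has average $n[\Phi(i/n)-\Phi((i-1)/n)]$ on the product of $D_\tau$ with the outer cell that $\tau$ ranks $i$th from last. Jensen's inequality gives
$$\int\psi(\rho)\,\mathrm d(\mu\otimes\nu)\ \ge\ \frac1n\sum_{i=1}^n\psi\Big(n\big[\Phi(\tfrac in)-\Phi(\tfrac{i-1}n)\big]\Big),$$
and the right side tends to $\int_0^1\psi(\varphi)$ as $n\to\infty$. The averages for $i=1$ and $i=n$ tend to $\pi$ and $1/\pi$, so the constants in (2) are optimal too. ∎

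## E Proof of Theorem 7

**Validity.** Fix a design and put $n_{yy'}=\Pr(Z=1,\,Y=y,\,Y(0)=y')$. The observed law and the equality case of Lemma 2 fix the margins of this table:
$$n_{11}+n_{10}=a,\quad n_{01}+n_{00}=b,\quad n_{11}+n_{01}=\frac{(a+b)c}{c+d},\quad n_{10}+n_{00}=\frac{(a+b)d}{c+d}.\tag{12}$$
Lemma 2 with $A=\{f=0\}$ gives the floors
$$n_{11}\ge\frac{ac}{1-a},\quad n_{10}\ge\frac{ad}{1-a},\quad n_{01}\ge\frac{bc}{1-b},\quad n_{00}\ge\frac{bd}{1-b}.\tag{13}$$
By (12),
$$n_{11}=a-n_{10},\qquad n_{00}=\frac{(a+b)d}{c+d}-n_{10},\qquad n_{01}=n_{10}-\frac{ad-bc}{c+d}.$$
So (13) is equivalent to $\ell\le n_{10}\le u$. Flipping both $Z$ and $Y$ gives $\ell'\le n'\le u'$ for $n'=\Pr(Z=0,\,Y=0,\,Y(1)=1)$. Composition implies $Y=Y(Z)$, and hence
$$\mathrm{PN}=\frac{\mathbb En_{10}}{\mathbb Ea},\qquad \mathrm{PS}=\frac{\mathbb En'}{\mathbb Ed},\qquad \mathrm{PNS}=\mathbb E(n_{10}+n').$$

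**Attainment.** Suppose first that $abcd=0$. The formulas give $\ell\ge0\ge u$ if $ad=0$, they give $\ell\ge ad/(c+d)\ge u$ if $b=0$, and they give $\ell\ge a\ge u$ if $c=0$. Since coherent models exist, $\ell=u$, and likewise $\ell'=u'$. Every coherent model attains the bounds.

Otherwise, start from the Plackett–Luce ranking of the four cells $(Z,Y)=(z,y)$. The probability that $(1,y)$ is first and $(0,y')$ is second is exactly the floor on $n_{yy'}$ in (13). The excess over this floor is the probability $e_{yy'}$ of the single ordering
$$(1,y),\quad(1,1-y),\quad(0,y'),\quad(0,1-y').$$
In these four orderings, the cells and predecessor sets at the first two positions depend only on $y$. Those at the last two positions depend only on $y'$. Replacing $(e_{yy'})$ by any nonnegative table with the same margins therefore preserves $q$, and by (7) it yields a Luce ranking. This realizes every table that satisfies (12) and (13).

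The same modification for $n'$ involves four different orderings, so the two can be made separately. By Theorem 6, every pair $(n_{10},n')\in[\ell,u]\times[\ell',u']$ arises from a coherent model. For constants $s,s'\in[0,1]$, take $n_{10}=(1-s)\ell+su$ and $n'=(1-s')\ell'+s'u'$ in each design. This choice is measurable and fills the stated ranges.

**The conditional version.** The images $X(A)$ with $A\subseteq E$ form a coherent model for $P(\cdot\mid E)$, which gives validity. Theorem 6 does not require the cells to cover $\mathcal X$, so the same rankings on the four cells of $E$ give attainment. ∎

## F Proofs of Corollaries 8 and 9

**Corollary 8.** Fix a design, and let $A=\{f=1\}$ with $\pi,\mu,\nu$ as in Theorem 3. The pair $(X(A^c),X(A))$ equals $(X,X(A))$ when $X\notin A$, and it equals $(X(A^c),X)$ when $X\in A$. Apply (2) to $A$ and to $A^c$. It follows that the law of the pair has a density with respect to $\mu\otimes\nu$, and that this density is at least $2\pi(1-\pi)$.

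Given that the pair equals $(x_0,x_1)$, the event $\{Y(0)=1,\,Y(1)=0\}$ has probability at least $(\eta(x_0)-\eta(x_1))_+$. Moreover,
$$\mathrm{PNS}-\Delta=\Pr(Y(0)=1,\ Y(1)=0).$$
Averaging over the pair and the design proves (5).

If the right side of (5) is zero, then absolute continuity gives $\eta(X(A^c))\le\eta(X(A))$ almost surely. The mechanism $g(x,U)=\mathbb I\{U\le\eta(x)\}$ with uniform $U$ then achieves $\mathrm{PNS}=\Delta$. ∎

**Corollary 9.** By (12) and (13),
$$d\ \le\ \frac d{1-a}\ \le\ \frac{n_{10}}a\ \le\ \frac{b+d}{1-a}\ \le\ a+b+d.$$
Since $P(Y=0)=b+d$, the deviation is at most $\max(a,b)\le P(Z=1)$. ∎
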